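# The Worst-Case Loss of Compress-and-Estimate Coding for a Vector Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A white Gaussian source of dimension $M$ is observed through $L$ linear measurements in white Gaussian noise, and the measurements are compressed at rate $R$. We study the gap in quadratic distortion between compress-and-estimate (CE) coding and optimal indirect coding when the largest signal-to-noise ratio (SNR) of the measurement matrix is at most $S$. Song, Rini, Kipnis and Goldsmith bounded this gap by $\frac LM\frac{1+S}{4}2^{-2R/L}$. We determine the smallest bound that depends only on $S$, $R/L$ and $L/M$. It is a maximum over weighted signal spectra with three levels, and it is within $2/M$ of the worst case in every dimension. We also find the best constant, independent of dimension and rate, that can replace $(1+S)/4$. It equals $S/(1+S)$ for $S\le3+2\sqrt2$ and grows like $S/(4e\ln S)$. Finally, we give a closed-form expression for the worst-case gap that is correct up to a universal factor for all $L\ge2$ and all $M$, $S$ and $R$.

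## I. Introduction

In indirect source coding, an encoder describes noisy observations to a decoder that wants the signal behind them [1, Sec. 3.5]. The least distortion attainable at a given rate is the indirect distortion-rate function (iDRF). To attain it, the encoder must in general know how the observations depend on the signal. A general-purpose compressor does not use this knowledge. It reproduces the observations as well as it can and leaves estimation to the decoder. This is the compress-and-estimate (CE) scheme, and its distortion is the CE-DRF. We ask how large the gap $G(R)$ between the two functions can be in the linear Gaussian model.

*Previous Work.* The iDRF goes back to Dobrushin and Tsybakov [2]. Under quadratic distortion it is attained by compressing the conditional mean of the source [3]. The CE scheme was introduced in [4]. Song, Rini, Kipnis and Goldsmith [5] computed the CE-DRF for an $M$-dimensional Gaussian source with $L$ measurements, and gave a sufficient condition for $G(R)=0$. Their main bound states that, if the largest SNR is at most $S$, then

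$$G(R)\le \frac LM\,\frac{1+S}{4}\,2^{-2R/L}.\tag{1}$$

Later work relates CE formulas to the risk of actual codes [6], [7], and compares task-ignorant with task-based quantizers [8]. We know of no improvement of (1).

Two recent papers ask worst-case questions in neighboring models. Harbuzova, Ordentlich and Polyanskiy [9] bound the rate lost when the *decoder* does not know the distortion metric, by reducing to spectra with two distinct eigenvalues. Stiles and Wornell [10] bound the relative regret of a surrogate Gaussian information bottleneck objective under an SNR constraint. Neither treats $G(R)$. Our reduction to three levels is similar in spirit to that of [9]. It uses the minimax theorem [11] and the supporting-line method for moment problems [12].

*Contributions.* We sharpen (1) in three ways.

- Theorem 1 gives the smallest bound in terms of the parameters $S$, $R/L$ and $L/M$ that appear in (1).
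- Theorem 2 gives the best constant in (1) that depends only on $S$. The value $(1+S)/4$ is optimal only at $S=1$. It is too large by an unbounded factor both as $S\to0$ and as $S\to\infty$.
- Theorem 3 gives the worst-case gap in closed form, up to a universal factor, whenever $L\ge2$.

We also show that the equality condition of [5] is necessary, and we replace a lower bound of [5] that fails at some rates.

*Paper Organization.* Section II describes the model. Section III states the results and outlines the arguments, and Section IV concludes. Full proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $\ln^+a=\ln\max\{a,1\}$. The symbol $\log$ denotes the binary logarithm, and $\delta_x$ is the unit mass at $x$. For $x\ge0$, let

$$\eta(x)=1-e^{-x},\qquad c(x)=e^{-x}(1-e^{-x}).$$

The function $c$ increases up to $c(\ln2)=1/4$ and then decreases.

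## II. System Model

The encoder observes independent copies of

$$\mathbf Y=\mathbf A\mathbf X+\mathbf Z,$$

where $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_M)$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_L)$ are independent, and $\mathbf A\in\mathbb R^{L\times M}$ has full rank. It sends $R>0$ bits per copy. The distortion is $\frac1M\mathbb E\|\mathbf X-\widehat{\mathbf X}\|^2$.

Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\mathbf A\mathbf A^T$. Throughout, $\lambda_1/\sigma^2\le S$. Put

$$m=\min\{L,M\},\qquad T=2R\ln2,\qquad b=\ln(1+S),\qquad \omega=\eta(b)=\frac S{1+S}.$$

We call $x_l=\ln(1+\lambda_l/\sigma^2)\in[0,b]$ the *level* of component $l$. For $l>m$ the level is zero.

In the singular bases of $\mathbf A$, the components of $\mathbf Y$ are independent. Component $l$ has variance $\sigma^2e^{x_l}$ and explains variance $\eta(x_l)$ of the source. The distortion without compression is therefore $D_0=1-\frac1M\sum_l\eta(x_l)$. Describing component $l$ with $\rho_l/2$ nats adds a *residual* $\eta(x_l)e^{-\rho_l}$ to the total squared error. The two schemes differ in their choice of the $\rho_l$, which we call rates. The following formulas are those of [5, Sec. III-A], in our notation.

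*Indirect Source Coding.* The iDRF is $D_{X|Y}(R)=D_0+Q/M$, where

$$Q=\min\Big\{\sum_{l}\eta(x_l)e^{-\rho_l}:\ \rho_l\ge0,\ \sum_l\rho_l\le T\Big\}.\tag{2}$$

Reverse water-filling solves this problem:

$$Q=\sum_l\min\{\eta(x_l),t\},\qquad\text{where}\quad\sum_l\ln^+\frac{\eta(x_l)}t=T.\tag{3}$$

If all levels are zero, then $Q=0$.

*Compress-and-Estimate Vector Source Coding.* The CE encoder applies reverse water-filling to the covariance of $\mathbf Y$. From now on, $\rho_l$ denotes its rates:

$$\rho_l=(x_l-\tau)^+,\qquad\text{where}\quad\sum_{l=1}^L(x_l-\tau)^+=T.\tag{4}$$

Component $l$ is *active* if $\rho_l>0$. With $\theta=e^\tau$, the CE-DRF is $D_{CE}(R)=D_0+P/M$, where

$$P=\sum_ld_l,\qquad d_l=\eta(x_l)e^{-\rho_l}=\min\{\eta(x_l),\theta c(x_l)\}.\tag{5}$$

We write $\Delta=P-Q$, so that $G(R)=D_{CE}(R)-D_{X|Y}(R)=\Delta/M$. The worst-case gap is

$$G^*=G^*(L,M,S,R)=\sup\{G(R):\ \lambda_1/\sigma^2\le S\}.$$

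Since $\Delta$ is continuous in the levels (Lemma 1 in Appendix B), $MG^*$ is the maximum of $\Delta$ over $(x_1,\dots,x_m)\in[0,b]^m$. We may therefore use zero levels when bounding $G^*$ from below.

## III. Main Result

We first identify when the gap vanishes. We then find how large it can be, and close with the case $L=M=2$.

### A. Conditions for Equality

**Proposition 1.** *For any components $i,j$ with $d_i<d_j$,*

$$G(R)\ge\frac{d_j}M\,\Big(\min\big\{1-\sqrt{d_i/d_j},\ 1-e^{-\rho_i}\big\}\Big)^2.\tag{6}$$

*Let $k$ be the largest index with $c(x_1)=\dots=c(x_k)$. Then $G(R)=0$ if and only if $k=L$ or*

$$T\le\min\Big\{\sum_{l=1}^k(x_l-x_{k+1}),\ \sum_{l=1}^k\ln\frac{\eta(x_l)}{\eta(x_{k+1})}\Big\},\tag{7}$$

*where the second sum is infinite if $x_{k+1}=0$.*

The sufficiency of (7) is due to [5]. The proof in Appendix A also shows that, whenever the gap is positive, the right side of (6) is positive for some pair.

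*Discussion.* CE loses when it spends rate on a component whose residual is smaller than that of another. An active component has residual $\theta c(x_l)$, and $c$ is small at both ends of its domain. Rate can thus be wasted on components that are almost pure noise, and also on very strong components that are already well described. The worst spectra can combine both effects.

### B. Performance Gap

A *weighted spectrum* is a measure $\mu=(L-m)\delta_0+\nu$, where the signal part $\nu$ is a nonnegative Borel measure of mass $m$ on $[0,b]$. We define $P(\mu)$, $Q(\mu)$ and $\Delta(\mu)$ by replacing the sums in (3)–(5) with integrals against $\mu$. A matrix corresponds to $\nu=\sum_{l\le m}\delta_{x_l}$. Let

$$\Gamma=\max\ \Delta\big((L-m)\delta_0+n_1\delta_u+n_2\delta_v+n_3\delta_b\big),\tag{8}$$

where the maximum is over $0\le u\le v\le b$ and real $n_1,n_2,n_3\ge0$ with sum $m$. In every dimension, (8) has four free variables. Its objective is piecewise elementary, because the water-filling equations are piecewise linear in $\tau$ and $\ln t$.

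**Theorem 1.** *For all $L,M\ge1$ and $S,R>0$,*

$$\frac{\Gamma-\varepsilon}M\le G^*\le\frac\Gamma M,\qquad \varepsilon=\min\Big\{2\omega,\ \frac{(1+b)(1+S)}2\,2^{-2R/L}\Big\}.\tag{9}$$

*The quantity $\Gamma/M$ depends only on $S$, $R/L$ and $L/M$. It is the smallest upper bound on $G^*$ with this property.*

*Proof sketch.* With the CE water level fixed, the gap is a concave function of the weighted spectrum. A minimax argument shows that an optimal $\nu$ is carried by the maximizers of one scalar function. The sign of its derivative is given by a quadratic on one interval and by a cubic on the next. This allows at most two maximizers below $b$. Rounding the weights to integers costs at most $\varepsilon$. See Appendix B. ∎

We next keep the form of (1) and optimize its constant. Define

$$\gamma=\max\Big\{c(b),\ \sup_{0\le u<b}\frac{c(u)-c(b)}{b-u}\Big\},\qquad K(S)=(1+S)\,\gamma\,e^{c(b)/\gamma-1}.\tag{10}$$

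**Theorem 2.** *For all $L,M\ge1$ and $S,R>0$,*

$$G^*\le\frac\Gamma M\le\frac LM\,K(S)\,2^{-2R/L}.\tag{11}$$

*For each $S$, no smaller constant in place of $K(S)$ bounds $G^*$ for all $L=M$ and all $R$. Moreover:*

1. *$K(S)\le(1+S)/4$, with equality only at $S=1$.*
2. *$K(S)=S/(1+S)$ for $S\le3+2\sqrt2$.*
3. *$K(S)\sim S/(4e\ln S)$ as $S\to\infty$.*

*Proof sketch.* We bound $P$ using the geometric mean of the observation variances and the arithmetic mean of the $c(x_l)$. These two means cannot in general be maximal together. The line through $(b,c(b))$ with slope $-\gamma$ gives their best product. See Appendix C. ∎

For example, at $S=100$ the constant falls from $25.25$ to about $2.71$.

**Remark 1.** Two levels do not suffice in (8). Suppose that $L=M$ and $K(S)>\omega$, which holds for large $S$. Then no weighted spectrum with at most two atoms attains $\Gamma$ once $R/L$ is large enough. This is proved in Appendix C.

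The sharpness in Theorems 1 and 2 is approached as the dimension grows. The next bound is tight up to a universal factor even for few components or very few bits. Let

$$H=\sum_{j=0}^{m-1}\min\big\{1,\ (1+S)^{j/L}\,2^{-2R/L}\big\},\qquad B=\min\Big\{\frac{T^2}2,\ \omega T,\ \omega H\Big\}.$$

**Theorem 3.** *For all $L\ge2$, $M\ge1$ and $S,R>0$,*

$$\frac B{125\,M}\le G^*\le\frac BM.\tag{12}$$

*Proof sketch.* Any two CE rates differ by at most $b$, which gives the term $\omega H$. The other two terms come from expanding the explained variance in the rates. For the lower bound we use two families of spectra, one for each kind of waste described above. See Appendix D. ∎

We have not optimized the factor $125$. In several limits the worst case can be found exactly.

**Corollary 1.** *Let $L\ge2$.*

*(a) For fixed $S$, $MG^*/\Gamma\to1$ as $\min\{L,M,R\}\to\infty$.*

*(b) For fixed $L$, $M$ and $R$,*

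$$\lim_{S\to0}\frac{G^*}S=\max_{k\in[m]}\frac kM\big(2^{-2R/L}-2^{-2R/k}\big).$$

*(c) For fixed $L$ and $M$, and $R=\frac\xi2\log(1+S)$ with a fixed non-integer $\xi>0$,*

$$\lim_{S\to\infty}G^*=\lim_{S\to\infty}\frac BM=\frac{(m-\lceil\xi\rceil)^+}M.$$

By (c), the upper bound in (12) cannot be multiplied by any constant less than one. In the same regime, the right side of (1) tends to infinity whenever $\xi<L$.

### C. Two Observations, Two Sources Example

Let $L=M=2$. To bound the gap from above, we may assume $x_1,x_2\ge\tau$, by Lemma 1(c). Then $\theta=e^{(x_1+x_2)/2}2^{-R}$ and $P=\theta(c(x_1)+c(x_2))$. As in [5], the inequality between the arithmetic and geometric means gives $Q\ge2\theta\sqrt{c(x_1)c(x_2)}$. Hence

$$G(R)\le\tfrac12e^{(x_1+x_2)/2}\Big(\sqrt{c(x_1)}-\sqrt{c(x_2)}\Big)^2\,2^{-R},$$

with equality for fixed positive levels and large $R$. The square is at most $\max_lc(x_l)$, and $e^{x/2}c(x)$ has maximum $2/\sqrt{27}$ at $x=\ln3$. Therefore

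$$G^*\le\sqrt{\frac{1+S}{27}}\;2^{-R}.\tag{13}$$

The levels $(b,\ln3)$ show that this coefficient is asymptotically optimal as $S\to\infty$. In the numerical example of [5], $\lambda_1=20$, $\lambda_2=0.5$ and $\sigma^2=1$, and the gap peaks at $0.05$ when $R\approx1.90$. There (1) gives $1.40$, while (13) gives $0.24$.

The arXiv version of [5, Sec. III-B] also states the lower bound

$$G(R)\ge\frac{\lambda_L+\sigma^2}M\Big(\frac{\sqrt{\lambda_1}}{\lambda_1+\sigma^2}-\frac{\sqrt{\lambda_2}}{\lambda_2+\sigma^2}\Big)^22^{-2R/L}\quad\text{for } R>R_0=\tfrac12\log\frac{\lambda_1+\sigma^2}{\lambda_2+\sigma^2}.$$

This can fail near $R_0$. Take $\sigma^2=\lambda_1=1$ and $\lambda_2=1/3$. Condition (7) holds at $R_0=\frac12\log\frac32$, so by continuity $G(R)\to0$ as $R\downarrow R_0$. The displayed bound has a positive limit. Inequality (6) is a replacement that holds at every rate.

## IV. Conclusion

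For a white Gaussian source measured in white Gaussian noise, we found the smallest bound on the CE gap in terms of the SNR limit, the rate per observation and the aspect ratio. Three signal levels suffice to compute it, and two do not always suffice. We also found the optimal dimension-free constant in the exponential bound of [5]. In a fixed dimension, our results locate the worst-case gap to within an additive $2/M$ and, for $L\ge2$, to within a factor of $125$. They do not in general give its exact value there.

## Appendix A: Proof of Proposition 1

Start from the CE rates, and move rate $\beta=\min\{\rho_i,\frac12\ln(d_j/d_i)\}$ from $i$ to $j$. If $d_i=0$, take $\beta=\rho_i$. The new rates are feasible in (2). Since $d_ie^\beta\le d_je^{-\beta}$,

$$\Delta\ge(1-e^{-\beta})(d_j-d_ie^\beta)\ge d_j(1-e^{-\beta})^2,$$

which is (6).

Thus $\Delta=0$ forces every active component to have the residual $d_{\max}=\max_ld_l$. Conversely, if this holds, then any feasible rates $\rho'_l$ satisfy

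$$\sum_l\eta(x_l)e^{-\rho_l'}\ge\sum_ld_l(1+\rho_l-\rho_l')\ge P+d_{\max}T-d_{\max}T=P,$$

and $\Delta=0$.

The active components form an initial segment of $[L]$, and $d_1=\theta c(x_1)$. By (5), the criterion just obtained always holds if $k=L$. If $k<L$, it holds exactly when component $k+1$ is inactive and $\eta(x_{k+1})\le\theta c(x_1)$.

The first condition says $\tau\ge x_{k+1}$, which is the first bound in (7). Under that condition,

$$T=\sum_{l\le k}(x_l-\tau)^+=\sum_{l\le k}\ln^+\frac{\eta(x_l)}{\theta c(x_1)}.$$

The second condition is then equivalent to the second bound in (7). ∎

## Appendix B: Proof of Theorem 1

The variances explained by the two schemes are

$$U=\int\eta\,d\mu-Q,\qquad U_{CE}=\int\eta\,d\mu-P=\int\eta(x)\big(1-e^{-(x-\tau)^+}\big)\,d\mu.$$

Thus $\Delta=U-U_{CE}$. For $t,z\in[0,1]$, let

$$\psi_t(z)=\inf_{\rho\ge0}\,(ze^{-\rho}+t\rho)=\min\{z,t\}+t\ln^+(z/t),$$

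with $\psi_0=0$. This function is jointly continuous and is concave in $t$. Both $\psi_t(z)$ and $z-\psi_t(z)$ are nondecreasing in $z$.

**Lemma 1.** *The following hold for weighted spectra.*

*(a) We have $-T/L\le\tau\le b-T/L$ and*

$$Q(\mu)=\max_{0\le t\le1}\Big\{\int\psi_t(\eta(x))\,d\mu-tT\Big\}.\tag{14}$$

*Also, $\Delta$ is continuous under weak convergence of $\mu$.*

*(b) Moving mass to higher levels does not decrease $\tau$, $Q$ or $U$.*

*(c) Replacing each level $x$ of $\nu$ by $\max\{x,\tau\}$ preserves $\tau$ and does not decrease $\Delta$. Afterwards, $P=\theta\int c\,d\nu$. We call this operation raising.*

*Proof.* The bounds on $\tau$ follow from $-L\tau\le T\le L(b-\tau)$.

If $\mu=L\delta_0$, both sides of (14) vanish. Otherwise, let $t_0\in(0,1)$ be the water level in (3). Using $\rho=\ln^+(\eta(x)/t_0)$ in the definition of $\psi_t$ gives $\int\psi_t(\eta)\,d\mu\le Q+tT$, with equality at $t=t_0$. This proves (14), which shows that $Q$ is continuous. The level $\tau$ is the unique root, in a fixed compact interval, of an equation that is jointly continuous in $(\mu,\tau)$. So $\tau$ and $P$ are continuous too.

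Part (b) follows from (4), (14) and the monotonicity of $\psi_t(z)$ and $z-\psi_t(z)$.

Raising moves only mass whose CE rate is zero before and after the move. It therefore preserves $\tau$ and $U_{CE}$, and (c) follows from (b) and (5). ∎

In particular, the maximum in (8) is attained.

*Reduction to a scalar function.* Let $\mu_0$ be any weighted spectrum. We show that $\Delta(\mu_0)\le\Gamma$. After raising, its signal part $\nu_0$ is carried by $[a,b]$, where $a=\tau^+<b$. Let $\bar x=\frac1m\int x\,d\nu_0$. If $\bar x\in\{a,b\}$, then $\nu_0$ is a single atom and we are done. Assume $a<\bar x<b$.

Let $\mathcal C$ be the set of nonnegative measures on $[a,b]$ with mass $m$ and mean $\bar x$. It is convex and weakly compact. Since $(x-\tau)^+$ is affine on $[a,b]$, all $\nu\in\mathcal C$ give the same $\tau$. By (14), the gap of $\nu\in\mathcal C$ is $\min_{0\le t\le1}\Lambda(\nu,t)$, where

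$$\Lambda(\nu,t)=\int f_t\,d\nu+tT,\qquad f_t(x)=\theta c(x)-\psi_t(\eta(x)).$$

A continuous concave–convex function on a product of compact convex sets has a saddle point [11]. Let $(\nu^*,t)$ be a saddle point of $\Lambda$. Then $\nu^*$ maximizes both the gap and $\int f_t\,d\nu$ over $\mathcal C$, and $t$ attains (14) for $\nu^*$. Since $\bar x>0$, this spectrum has $Q>0$. Hence $t>0$.

Let $V(w)$ be the maximum of $\int f_t\,d\pi$ over probability measures $\pi$ on $[a,b]$ with mean $w$. Then $V$ is concave and $V\ge f_t$. Let $\ell$ be a supporting line of $V$ at the interior point $\bar x$, and put $F=f_t-\ell$. We have $F\le0$ on $[a,b]$ and $\int F\,d\nu^*=0$. So $\nu^*$ is carried by the maximizers of $F$.

*Counting the maximizers.* The function $F$ is continuously differentiable. Put $z=\eta(x)$, so that $dz/dx=1-z$ and $c(x)=z(1-z)$. Let $\kappa$ be the slope of $\ell$. Then

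$$F'(x)=q_2(z):=(1-z)\big(\theta(1-2z)-1\big)-\kappa\qquad(z\le t),$$

$$zF'(x)=q_3(z):=\theta z(1-z)(1-2z)-t(1-z)-\kappa z\qquad(z\ge t).$$

The polynomials $q_2$ and $q_3$ have degrees two and three, and both have leading coefficient $2\theta>0$. In particular, $F'$ has finitely many zeros.

Suppose that $F$ has three maximizers in $[a,b)$, with $z$-values $z_1<z_2<z_3$. Then $F'$ is negative just to the right of each. It is positive just to the left of the second and third, and it vanishes at those two points.

- If $z_2\le t$, then $q_2$ is negative at one point, positive at a later point, and zero at the still later point $z_2$. This contradicts its convexity.
- If $z_2>t$, then $q_3$ takes the signs $+,-,+,-$ in this order around $z_2$ and $z_3$. It is also positive for large real $z$. So it has four roots, which is impossible.

Hence $\nu^*$ has at most two atoms below $b$. It has the form in (8), so $\Delta(\mu_0)\le\Gamma$. In particular, $MG^*\le\Gamma$.

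*Rounding upward.* Take a maximizer of (8), and move the fractional parts of $n_1$ and $n_2$ to level $b$. All weights become integers. By Lemma 1(b), $U$ and $\tau$ do not decrease. The contribution of the unmoved mass to $U_{CE}$ therefore does not increase. The moved mass is less than $2$ and contributes at most $2\omega$. Thus $MG^*\ge\Gamma-2\omega$.

*Rounding downward.* Take a maximizer of (8) and raise it. It is still a maximizer of the same form. Move the fractional parts of all three weights to level $0$. The moved mass is an integer $k\le2$, and all weights become integers. Denote the new quantities by primes. Lemma 1(b) gives $Q'\le Q$ and $\tau'\le\tau$.

Each unit of unmoved signal mass gains rate $\tau-\tau'$. The $L-m$ fixed zero levels lose no rate, and each unit of moved mass loses at most $b$. The total rate is unchanged, so $(m-k)(\tau-\tau')\le kb$. Using $c\le1/4$ and $\theta-\theta'\le\theta(\tau-\tau')$, we obtain

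$$P-P'\le\frac{k\theta}4+\frac{(m-k)(\theta-\theta')}4\le\frac{k\theta(1+b)}4\le\frac{1+b}2\,e^{b-T/L}.$$

Since $\Gamma-MG^*\le P-P'$, this completes the proof of (9).

*Optimality.* Multiplying $\mu$ and $T$ by the same factor preserves both water levels and multiplies $\Delta$ by that factor. So $\Gamma/M$ depends only on $S$, $R/L$ and $L/M$. By (9), for every integer $N\ge1$,

$$G^*(NL,NM,S,NR)\ge\frac\Gamma M-\frac2{NM}.$$

Letting $N\to\infty$ shows that every upper bound depending only on these three parameters is at least $\Gamma/M$. ∎

## Appendix C: Proof of Theorem 2

For a probability measure $\pi$ on $[0,b]$, let

$$\Phi(\pi)=\exp\Big(\int x\,d\pi\Big)\int c\,d\pi.$$

*The maximum of $\Phi$.* By (10),

$$c(x)\le c(b)+\gamma(b-x)\qquad(0\le x\le b).\tag{15}$$

With $w=b-\int x\,d\pi$, this gives $\Phi(\pi)\le e^{b-w}(c(b)+\gamma w)$. The right side is largest at $w_*=1-c(b)/\gamma$, where it equals $K(S)$.

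If $\gamma=c(b)$, then $\pi^*=\delta_b$ attains this value. Suppose that $\gamma>c(b)$. Note that $-c'(x)=c(x)-e^{-2x}<c(x)$. The quotient in (10) is negative at $u=0$, and it tends to $-c'(b)<c(b)$ as $u\to b$. Its supremum is therefore attained at some $u\in(0,b)$, where the line in (15) is tangent to $c$. Thus

$$\gamma=-c'(u)<c(u)=c(b)+\gamma(b-u),$$

so $w_*<b-u$. With $p=w_*/(b-u)$, the measure $\pi^*=p\delta_u+(1-p)\delta_b$ attains $K(S)$. In both cases, $\max\Phi=K(S)$.

*The bound.* Given a weighted spectrum $\mu$, let $\pi$ be the image of $\mu/L$ under $x\mapsto\max\{x,\tau\}$. By (4), $\tau=\int x\,d\pi-T/L$. A level $x\ge\tau$ has residual $\theta c(x)$. A level $x<\tau$ has residual $\eta(x)\le\eta(\tau)=\theta c(\tau)$. Hence

$$\Delta\le P\le L\theta\int c\,d\pi=Le^{-T/L}\Phi(\pi)\le LK(S)e^{-T/L},$$

which proves (11).

*Sharpness.* Let $L=M\ge2$. Fix $L$ levels, at least one of them zero, with empirical distribution $\pi_L$. For large $T$ all components are active, and $P=Le^{-T/L}\Phi(\pi_L)$. Omitting one zero level and dividing the rate equally among the others gives $Q\le(L-1)e^{-T/(L-1)}$. Therefore

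$$\liminf_{R\to\infty}2^{2R/L}G^*\ge\Phi(\pi_L).$$

As $L\to\infty$ we can choose $\pi_L\to\pi^*$ weakly, and then $\Phi(\pi_L)\to K(S)$.

*Properties 1–3.* Clearly $\Phi\le e^b/4$. Equality requires $\pi=\delta_b$ and $c(b)=1/4$, that is, $S=1$.

If $S\le1$, then $c$ increases on $[0,b]$, so $\gamma=c(b)$. If $1\le S\le3+2\sqrt2$, then $c(b)=S/(1+S)^2\ge1/8$. Since $-c'(x)=e^{-x}-2e^{-2x}\le1/8$, the mean value theorem again gives $\gamma=c(b)$. In both cases $K(S)=(1+S)c(b)=\omega$.

Now let $b\to\infty$. The quotient in (10) is at most $1/(4(b-\sqrt b))$ for $u\le\sqrt b$. For $u>\sqrt b$ it is at most $e^{-\sqrt b}$, by the mean value theorem. At $u=\ln2$ it is $(1+o(1))/(4b)$. So $\gamma\sim1/(4b)$ and $c(b)/\gamma\to0$, which gives property 3. ∎

*Proof of Remark 1.* Let $L=M$. Since $\Gamma/L$ depends on $L$ and $T$ only through $T/L$, the argument above shows that $e^{T/L}\Gamma/L\to K(S)$ as $T/L\to\infty$.

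After raising, a spectrum with at most two atoms is $L\pi$, where $\pi=p\delta_u+(1-p)\delta_v$ and $0\le u\le v\le b$. Jensen's inequality gives $Q\ge L\eta(u)e^{-T/L}$. Hence

$$e^{T/L}\Delta/L\le\Phi(\pi)-\eta(u).$$

The right side is always less than $K(S)$. This is clear if $u>0$. If $u=0$ and $p>0$, it holds because (15) is strict at $0$. If $u=p=0$, then $\Phi(\pi)=\eta(v)\le\omega<K(S)$. The right side is continuous in $(p,u,v)$ on a compact set, so its maximum is also less than $K(S)$. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Write $\eta_l=\eta(x_l)$. Since $1-e^{-\rho}\le\rho$, we have $\Delta\le U\le\eta_1T\le\omega T$.

Next, $1-e^{-\rho}\ge\rho-\rho^2/2$ gives $U_{CE}\ge\sum_l\eta_l\rho_l-\frac12\sum_l\rho_l^2$. For active $l$, we have $\eta_1-\eta_l\le x_1-x_l=\rho_1-\rho_l$. Hence

$$\Delta\le\sum_l(\rho_1-\rho_l)\rho_l+\frac12\sum_l\rho_l^2\le\rho_1T-\frac{\rho_1^2}2\le\frac{T^2}2.$$

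Finally, fix $0\le j<m$. We have $\rho_l\le\rho_{j+1}+b$ for $l\le j$, and $\rho_l\le\rho_{j+1}$ for $l>j$. Summing gives $T\le L\rho_{j+1}+jb$. Thus $d_{j+1}\le\omega\min\{1,e^{(jb-T)/L}\}$. Summing over $j$ gives $\Delta\le P\le\omega H$.

*Lower bound.* Let $k_*=\min\{m,\lfloor L/2\rfloor\}$. Then $k_*\ge1$, $3k_*\ge m$ and $2k_*\ge m-1$.

Our first family of spectra wastes rate on noise. For $k\in[k_*]$, put $r=T/k$ and $u=\min\{b,r/2,\ln2\}$. Take $k$ levels equal to $u$ and the rest zero. Then $\tau=(ku-T)/L<0$. Each nonzero level receives the CE rate $\rho=u+(T-ku)/L$, which satisfies

$$\rho\le u+T/L,\qquad r-\rho=(r-u)(1-k/L)\ge r/4.$$

Giving rate $r$ to each nonzero level is feasible in (2). Also, $c$ is concave on $[0,\ln2]$ and $b\ge\omega$, so $c(u)\ge u/(4\ln2)\ge\frac14\min\{\omega,r/2\}$. Therefore

$$MG^*\ge k\eta(u)(e^{-\rho}-e^{-r})\ge\frac k4\min\{\omega,r/2\}\,e^{-T/L}\,\eta(r/4).\tag{16}$$

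*Case 1: $T\le2k_*$.* Take $k=\lceil T/2\rceil$. Then $r\le2$ and $T/L\le r/2\le1$. Since $\eta(r/4)/r$ is decreasing,

$$e^{-T/L}\,\frac{\eta(r/4)}r\ge\frac{\eta(1/2)}{2e}>\frac1{14}.$$

So (16) gives $MG^*\ge T\min\{\omega,r/2\}/56$. If $T\le2$, then $r=T$, and this is at least $B/56$. If $T>2$, then $r>1$, and it is at least $\omega T/112\ge B/112$.

*Case 2: $T>2k_*$, and either $m=1$ or $S\le9$.* Take $k=k_*$, so that $r>2$. By (16),

$$MG^*\ge\frac{\eta(1/2)}{12}\,\omega me^{-T/L}\ge\frac{\omega me^{-T/L}}{31}.$$

We also have $H\le4me^{-T/L}$. This is immediate for $m=1$. For $S\le9$, it follows from

$$\sum_{j=0}^{m-1}10^{j/m}\le m\int_0^110^s\,ds=\frac{9m}{\ln10}<4m.$$

Hence $MG^*\ge\omega H/124\ge B/124$.

*Case 3: $T>2k_*$, $m\ge2$ and $S>9$.* Here we waste rate on strong components. For real $s\ge1$, let

$$g(s)=\min\{1,e^{((m-s)b-T)/L}\}=g(1)\,e^{-\alpha(s-s_0)^+},$$

where $\alpha=b/L$ and $s_0=\max\{1,m-T/b\}$. Then $H=\sum_{s=1}^mg(s)$. Put $N=H/g(1)\in[1,m]$. Comparison with an integral gives $N\le s_0+1/\alpha$.

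Choose $k=\max\{1,\lceil(N-1)/2\rceil\}$. Then $N\le3k$. We have $2k\le m$, because either $k=1$ or $2k<N+1\le m+1$. Finally, $k\le(N+1)/2$ gives $k-s_0\le1/(2\alpha)$. Consequently,

$$k\,g(k)\ge\frac H{3\sqrt e}\ge\frac H5.\tag{17}$$

Take $m-k$ levels equal to $b$ and $k$ levels equal to $\ln2$, and raise this spectrum. The $k$ lower signal levels become $u=\max\{\ln2,\tau\}$. Their residual is $d=\theta c(u)$. The residual at level $b$ is $d'=\theta c(b)\le0.09\,\theta$. We claim that

$$\sqrt d-\sqrt{d'}\ge\tfrac15\sqrt{g(k)}.\tag{18}$$

Recall that $g(k)\le1$. There are three ranges of $\theta$.

- If $\theta\le2$, then $d=\theta/4$, and the left side is at least $\sqrt\theta/5$. It remains to check that $\theta\ge g(k)$. This is clear if $\theta\ge1$. If $\theta<1$, all $L$ components are active, and it follows from $L\tau=(m-k)b+k\ln2-T$.
- If $2<\theta\le3$, then $c(u)\ge2/9$. The left side is at least $\sqrt2(\sqrt2/3-0.3)>1/5$.
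- If $\theta>3$, then $d=1-1/\theta>2/3$. Only the levels $b$ are active. Each has rate $T/(m-k)>1$, since $T>2k_*\ge m-1$. So $d'<1/e$, and the left side exceeds $\sqrt{2/3}-e^{-1/2}>1/5$.

Since $k\le m-k$, we can pair each component at level $u$ with a different component at level $b$. Within each pair, choose the rates so that both residuals equal $\sqrt{dd'}$. The product of the residuals is unchanged, and so is the total rate. Both new rates are nonnegative, because $\sqrt{dd'}\le d\le\eta(u)\le\eta(b)$. This allocation is feasible in (2). By (17) and (18),

$$MG^*\ge k\big(\sqrt d-\sqrt{d'}\big)^2\ge\frac{k\,g(k)}{25}\ge\frac H{125}\ge\frac B{125}.$$

The three cases cover all parameters. ∎

## Appendix E: Proof of Corollary 1

(a) Let $T\ge2$. Since $H\ge me^{-T/L}$, we have $B\ge\omega\min\{T,m\}e^{-T/L}$. Theorems 1 and 3 give

$$0\le\frac\Gamma{MG^*}-1\le\frac{125\,\varepsilon}B\le\frac{125(1+b)(1+S)}{2\omega\min\{T,m\}},$$

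which tends to zero.

(b) The CE rates have average $T/L$ and differ by at most $b$. Uniformly over the levels, as $S\to0$,

$$\Delta=\max_{\rho'}\sum_{l\le m}\eta(x_l)\big(e^{-T/L}-e^{-\rho_l'}\big)+O(S^2),$$

where $\rho'$ ranges over the feasible rates in (2). For fixed $\rho'$, the sum is linear in each $\eta(x_l)\in[0,\omega]$. It is therefore maximized with some number $k$ of these equal to $\omega$ and the rest zero. For $k\ge1$, convexity shows that the best rates on those components are $T/k$. The resulting value is $\omega k(e^{-T/L}-e^{-T/k})\ge0$. Maximizing over $k$ and using $\omega\sim S$ proves the claim.

(c) Here $T=\xi b$. The $j$th term of $H$ tends to $1$ if $j>\xi$ and to $0$ if $j<\xi$. So $B\to(m-\lceil\xi\rceil)^+$, which gives the upper bound.

If $j=\lceil\xi\rceil<m$, take $j$ levels equal to $b$ and $m-j$ levels equal to $b(1-\xi/j)$. The latter value solves (4) for $\tau$, and it tends to infinity. Hence $P\ge(m-j)\eta(\tau)\to m-j$, while $Q\le me^{-T/m}\to0$. This gives the matching lower bound. ∎
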